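# Individual Rationality in the Izquierdo–Gotts Model of Case-Based Reasoning: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the main result of Izquierdo and Gotts (2006): when the case-based reasoners of their model repeatedly play a finite game, an outcome can be stochastically stable only if it gives each player at least her pure-action Maximin. The proof matches payoffs below Maximin with later trembles of the player who receives them. It uses no Markov chain theory, lets players differ in their (finite) memories and aspiration thresholds, and gives a sharp bound at every positive tremble probability. The same matching proves a claim that those authors stated without proof: in a 2-player 2-strategy game with a protected strict Nash equilibrium, no other outcome is stochastically stable.

## 1 Introduction

This paper concerns repeated interactions in which people judge an action by what it paid the last time they took it in similar circumstances. If such players occasionally act at random, or *tremble*, every outcome of the game keeps occurring. Predictions are then obtained by asking which outcomes retain a positive share of the time as trembles become rare. These outcomes are called *stochastically stable* (Young 1993).

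Izquierdo and Gotts (2006, Proposition 1) showed that, in their model of this behaviour, stochastic stability implies individual rationality.¹ Their argument has three stages. First, they reduce the model to one where players do not distinguish between situations. Second, they represent that model as a Markov chain and use Theorem 4 of Young (1993) to restrict attention to the states that are recurrent without trembles. Third, they show that any state which can produce a payoff below Maximin without a tremble is transient.

Here the three stages are replaced by one count, which involves a single player. Once she has tried a Maximin action in a given situation, an action that pays her less than her Maximin in that situation can next be used there only through a tremble. Hence, in the long run, such payoffs are no more frequent than her trembles.

¹ An outcome is individually rational if every player receives at least her Maximin, the highest payoff she can secure with a pure action whatever the others do.

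## 2 Case-based reasoning

A case-based reasoner deals with a new problem by recalling a similar one and drawing on what happened then (Aamodt and Plaza 1994). Izquierdo et al. (2004) studied such reasoners in social dilemmas, and Izquierdo and Gotts (2006) added trembles.² The behavioural observation used below comes from the proof by Izquierdo and Gotts: a player who has tried a Maximin action will not deliberately return to an action that last paid her less than her Maximin.

Related observations have been made for other learning rules. Monderer and Tennenholtz (1997, Section 5) give a deterministic rule for which the number of payoffs below Maximin is smaller than the number of actions. Theirs is the closest counting result we know. Sarin and Vahid (1999) obtain maximin choices from myopic payoff assessments in decision problems. Jehiel and Samet (2002) show that, in win-lose games of perfect information, a player who can force a win and values moves by their latest payoff eventually wins every time, provided her initial valuations are non-negative and she does not explore.

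Charging each costly event to another event that is easier to count is a standard device in the analysis of algorithms (Tarjan 1985). The contribution of this paper is to apply it directly to the process with trembles, so that the process without trembles never has to be analysed.

² This line of work is developed further in the thesis of Izquierdo (2008). Our comparisons are with the 2006 paper; we have not checked them against the full text of the thesis.

## 3 The model

The model is that of Izquierdo and Gotts (2006). A game with finitely many players and actions is played at time-steps $t=1,2,\dots$. An *outcome* $x$ specifies an action $x_i$ for each player $i$ and pays her $u_i(x)$. Her Maximin is

$$v_i=\max_a\ \min_{x:\,x_i=a}u_i(x).$$

Fix an action $b_i$ that attains this maximum, so that $b_i$ always pays at least $v_i$.

Player $i$'s *situation* consists of the last $m_i$ outcomes, with any convention for the first $m_i$ time-steps. Let $K_i<\infty$ be the number of situations she can face. The *record* of an action in a situation is the payoff she received when she last took that action in that situation. If she never has, the action has no record there. She decides by looking at the records of her current situation:

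- If there are none, she acts at random.
- If only some actions have a record, she takes an action with the highest record, provided that this record reaches her aspiration threshold. Otherwise she takes an action without a record.
- If all actions have a record, she takes one with the highest record.

Any remaining choice is made at random. With probability $\varepsilon\lambda_i\in(0,1]$ she trembles instead, and draws her action from a fixed distribution $q_i$ that gives every action positive weight. The random draws are independent across players and time-steps. Thus, whatever has happened before, she *trembles into* action $a$ with probability

$$e_i(a)=\varepsilon\lambda_i q_i(a)>0.$$

Each branch of the rule selects either an action without a record or one with the highest record. This gives the only property of the rule that we need:

**(R)** Unless she trembles, a player never takes an action whose record in her current situation is lower than that of another action.

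The *long-run probability* of a set $X$ of outcomes is

$$\pi_\varepsilon(X)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\text{the outcome at time-step }t\text{ lies in }X).$$

Whenever the process has a limiting distribution, this is the probability of $X$ under that distribution. An outcome $x$ is *stochastically stable* if $\pi_\varepsilon(x)$ stays bounded away from zero as $\varepsilon\to0$.

## 4 Results and Discussion

We first bound the time that a player spends in situations where she has not yet tried $b_i$. We then count her payoffs below Maximin.

### 4.1 Transient dynamics

Call a time-step *early* for player $i$ if, when it begins, $b_i$ has no record in her current situation. In each early time-step she trembles into $b_i$ with probability $e_i(b_i)$. This creates the missing record, so it can happen at most once per situation. Hence, over the first $T$ time-steps, for any $T$,

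$$e_i(b_i)\cdot \mathrm E[\text{number of early time-steps}]\le K_i. \tag{1}$$

### 4.2 Long-run behaviour

**Proposition 1.** *In the model of Section 3, for every player $i$ and action $a$, the long-run probability that $i$ takes $a$ and receives less than $v_i$ is at most $\varepsilon\lambda_iq_i(a)$. In particular, only individually rational outcomes can be stochastically stable.*

*Proof.* Consider the first $T$ time-steps, and call one of them a *loss* if $i$ takes $a$ and receives less than $v_i$. Match each loss that is not early with the next time-step, up to $T$, in which she takes $a$ in the same situation. Different losses have different matches, and at most one of these losses per situation is left without a match.

When the matched time-step begins, the record of $a$ is the payoff of the loss, which is below $v_i$. Since the loss was not early, $b_i$ also has a record, which is at least $v_i$. By (R), the matched time-step is a tremble into $a$. Therefore

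$$\#\text{losses}\ \le\ \#\text{trembles into }a\ +\ \#\text{early time-steps}\ +\ K_i .$$

Taking expectations and using (1),

$$\mathrm E[\#\text{losses}]\ \le\ e_i(a)\,T+\frac{K_i}{e_i(b_i)}+K_i .$$

Dividing by $T$ and letting $T\to\infty$ gives the bound. Finally, if an outcome $x$ has $u_i(x)<v_i$ for some $i$, then $\pi_\varepsilon(x)\le\varepsilon\lambda_iq_i(x_i)$, which tends to zero with $\varepsilon$. ∎

This completes the proof of the main result. Three features of the argument are worth noting:

- The bound is sharp. If $a$ pays less than $v_i$ whatever the others do, every tremble into $a$ is a loss, and equality holds.
- The other players' decision rules are never used. The bound holds for a case-based reasoner facing any opponents, and her situation may be any function of the past with finitely many values.
- Unequal memories cause no difficulty. The reduction of Izquierdo and Gotts divides the situations into classes and treats each class as a separate Markov chain. When memories differ, a player with a shorter memory uses the same records in several classes, so that step calls for further argument. The count above does not need it.

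The matching also settles a second statement, which Izquierdo and Gotts (2006) give without proof. Following Bendor et al. (2001), call an outcome *protected* if no player can lower another's payoff by changing only her own action. A Nash equilibrium is *strict* if every such change lowers the deviator's own payoff.

**Proposition 2.** *In the model of Section 3, suppose that there are two players with two actions each, and that $x$ is a protected strict Nash equilibrium. Then $\pi_\varepsilon(x)=1-O(\varepsilon)$ as $\varepsilon\to0$, and $x$ is the only stochastically stable outcome.*

*Proof.* Call each player's equilibrium action $D$ and her other action $C$, and write player 1's action first. Protection and strictness give $u_1(DC)\ge u_1(DD)>u_1(CD)$. Thus $b_1=D$ and $v_1=u_1(DD)>u_1(CD)$, and symmetrically for player 2. By Proposition 1,

$$\pi_\varepsilon(CD)\le e_1(C),\qquad \pi_\varepsilon(DC)\le e_2(C).$$

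It remains to show that $\pi_\varepsilon(CC)=O(\varepsilon)$.

Put $c=e_1(C)<1$ and $d=e_2(D)$. Let $L$ be the event that, when a time-step begins, player 1 has records for both actions in her current situation and the record of $C$ is strictly lower. Let $f(\cdot)$ be the expected fraction of the first $T$ time-steps in which all the listed events occur. Below, $o(1)$ refers to $T\to\infty$ with $\varepsilon$ fixed.

Every occurrence of $CD$ is a loss for player 1. With a bounded expected number of exceptions, the matching sends these losses to distinct time-steps in which $L$ holds and she takes $C$. So $f(CD)\le f(L,CD)+f(L,CC)+o(1)$, that is,

$$f(\text{not }L,\,CD)\le f(L,CC)+o(1). \tag{2}$$

Player 2 trembles into $D$ with probability $d$, independently of the past and of player 1's action. Hence

$$d\,f(\text{not }L,\,CC)\le d\,f(\text{not }L,\ \text{player 1 takes }C)\le f(\text{not }L,\,CD). \tag{3}$$

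When $L$ holds, (R) implies that player 1 takes $C$ with probability exactly $c$, independently of player 2's action. Hence

$$f(L,CC)=\frac{c}{1-c}\,f(L,DC)\le\frac{c}{1-c}\,f(DC). \tag{4}$$

By (2) and (3), $f(CC)\le(1+1/d)\,f(L,CC)+o(1)$. Using (4) and letting $T\to\infty$, we obtain

$$\pi_\varepsilon(CC)\le\Bigl(1+\frac1d\Bigr)\frac{c}{1-c}\,e_2(C).$$

This is $O(\varepsilon)$, because $c$, $d$ and $e_2(C)$ are fixed positive multiples of $\varepsilon$. ∎

## 5 Conclusions

In the model of Izquierdo and Gotts, a player's long-run probability of receiving less than her Maximin is at most her own probability of trembling. This holds in every finite game, for all finite memories and all aspiration thresholds, and it follows from pairing each such payoff with the next use of the same action in the same situation. Their theorem on individual rationality is obtained by letting trembles vanish.

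The same pairing shows that, in 2-player 2-strategy games, a protected strict Nash equilibrium is the only stochastically stable outcome whenever it exists. Izquierdo and Gotts also ask about larger games, and that question is not addressed here.
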